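# When Invariance Suffices: An Exact Criterion for Nonlinear Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant risk minimization (IRM) seeks the most accurate predictor among those that are calibrated in every training environment. For linear representations, a general-position condition on the environments guarantees that spurious features are discarded. Arjovsky et al. (2019) left the nonlinear counterpart open. We settle it in the standard model where a causal and a spurious feature are independent given a binary label, assuming the causal score has a continuous positive density. For every finite set of environments, we give a necessary and sufficient condition for the causal predictor to solve IRM over all representations. The condition depends on the loss, and it yields exact environment counts. If the spurious feature takes $k$ values, success on a set of positive measure starts at $k$ environments for logarithmic and squared loss, and at $\lceil(3k-1)/2\rceil$ for classification error. Success almost everywhere starts at $2k-1$. Finally, in the Gaussian model, IRM fails even when invariance is imposed in *all* environments. With a strong spurious feature, its optimal risk is $\eta^{2+o(1)}$, where $\eta$ is the causal error.

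## 1 Introduction and Related Work

A predictor trained by empirical risk minimization (ERM) uses every feature that helps on the training data, including features whose relation to the label may later change. Data from several environments offer a way to detect such features (Peters et al., 2016). IRM (Arjovsky et al., 2019) does so by requiring that the conditional label probability given the representation be the same in all training environments. This requirement is equivalent to calibration in each environment (Wald et al., 2021), and to the fairness criterion of sufficiency with environments as groups (Creager et al., 2021).

The linear theory is well understood. Arjovsky et al. (2019) prove that invariance extends to unseen environments under a condition of *linear general position*, which holds almost everywhere once there are enough environments. In a Gaussian model, Rosenfeld et al. (2021) show that linear IRM recovers the causal predictor exactly when nondegenerate environments outnumber the spurious dimensions. Wald et al. (2021) prove a related guarantee for calibrated linear classifiers.

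For nonlinear representations, Arjovsky et al. (2019, Section 4) leave open what should replace linear general position, and how many environments are needed. Rosenfeld et al. (2021) construct a nearly optimal solution of the penalized objective that fails far from the training environments. This does not determine the exact optimum, or say what happens when the training environments cover all possibilities. Kamath et al. (2021) show that two environments suffice in a two-bit model, and give sufficient conditions for invariance to extend to new environments. They also give an example in which IRM prefers a fully invariant predictor that generalizes worse than another. Other nonlinear guarantees change the algorithm (Lu et al., 2021) or select among observed coordinates (Patel, 2026). To our knowledge, no necessary and sufficient condition covering arbitrary finite sets of environments has been published.

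Our constructions use a technique from fair post-processing. Benger and Ligett (2026) build sufficient binary classifiers by fixing common predictive values and then realizing them separately in each group, within the feasible region of that group's calibrated score. We apply this technique to many-valued scores, with the values of the spurious feature as groups.

**Our contributions.** We characterize when the causal predictor solves IRM, with no genericity assumption on the environments and no restriction on the spurious feature (Theorem 4.2). We also identify the environments to which invariance extends (Proposition 4.4). Next, we determine how many environments are needed when the spurious feature is finite-valued (Theorem 5.1). There are two thresholds. Between them, IRM succeeds on an open set of instances even though ERM fails and spurious predictors remain feasible. Finally, we show that covering the whole Gaussian family does not rescue IRM, and we find the exact exponent of its optimal risk in that case (Theorem 6.1).

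## 2 Preliminaries

Let $Y\in\{0,1\}$ be a label and $C$ a causal feature, with a fixed joint distribution. The *causal score* is $S:=P(Y=1\mid C)$. Throughout, we assume that $S$ has a continuous positive density on $(0,1)$, as it does in the Gaussian model of Section 6.

A spurious feature $Z$ takes values in a measurable space $\mathcal Z$. Since representations are unrestricted, any invertible mixing of the features can be undone, so we take the input to be $(C,Z)$. We write $Qf$ for $\int f\,dQ$.

**Definition 2.1 (Environment).** An environment is a pair $e=(Q_1^e,Q_0^e)$ of probability measures on $\mathcal Z$. Given $Y=y$, the feature $Z$ has law $Q_y^e$ and is independent of $C$.

The training set $\mathcal E$ consists of $m$ environments with positive weights $w_e$ summing to one. Their mixture is the *pooled* environment $(\bar Q_1,\bar Q_0)$. In Sections 3 and 6, $\mathcal E$ may be infinite, and the pooled environment may be any mixture of its members.

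**Definition 2.2 (Invariance).** A predictor is a measurable function $F=F(C,Z)\in[0,1]$. It is *invariant* if it is calibrated in every $e\in\mathcal E$, that is, $P^e(Y=1\mid F)=F$ almost surely.

We describe proper losses by their mixture representation (Schervish, 1989).

**Definition 2.3 (Loss).** A loss is a function $\ell=\int\ell_t\,\omega(dt)$, where
$$\ell_t(v,y):=(1-t)\,y\,\mathbf 1\{v\le t\}+t\,(1-y)\,\mathbf 1\{v>t\}$$
and $\omega$ is a nonzero measure on $(0,1)$ such that $\tilde\omega(dt):=t(1-t)\,\omega(dt)$ is finite.

The three *standard losses* are logarithmic ($\omega=dt/(t(1-t))$), squared ($\omega=2\,dt$), and 0–1 ($\omega=2\delta_{1/2}$). Write $R^e(F)$ for the risk in environment $e$ and $\bar R(F)$ for the pooled risk. The risk of $S$ is the same in all environments and is denoted $R^*$. A subscript $t$ refers to the loss $\ell_t$.

**Definition 2.4 (Success).** IRM minimizes $\bar R(F)$ over invariant predictors. It *succeeds* if $S$ is a minimizer, and *fails* otherwise.

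For logarithmic and squared loss, this is exactly the constrained program of Arjovsky et al. (2019). For other losses we keep the same constraint and change the objective.

In a *null* environment $(Q,Q)$, the feature $Z$ is independent noise. Hence every predictor satisfies
$$R_t^{(Q,Q)}(F)\ge R_t^*. \tag{1}$$
The risk in $(Q_1,Q_0)$ is the sum of a term depending on $Q_1$ and a term depending on $Q_0$. Applying (1) to $\bar Q_1$ and $\bar Q_0$ therefore gives
$$\bar R(F)+R^{(\bar Q_0,\bar Q_1)}(F)\ge 2R^*.$$
Thus, when IRM fails, every sufficiently near-optimal solution is worse than $S$ in the *reversed* environment $(\bar Q_0,\bar Q_1)$.

## 3 Invariant Perturbations of the Causal Score

We first describe how a predictor can depend on $Z$ while remaining invariant.

### 3.1 Balanced Pairs

**Definition 3.1 (Balanced pair).** A pair $(f,g)$ of finite-valued measurable functions on $\mathcal Z$ is *balanced* if $Q_1^ef=Q_0^eg$ for all $e\in\mathcal E$, and $\bar Q_1f=\bar Q_0g=0$.

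To motivate the definition, suppose that at score $v$ and feature value $z$ we add positive-label mass $vf(z)$ and negative-label mass $(1-v)g(z)$. In each training environment, these additions average to amounts in the ratio $v:(1-v)$, so calibration is preserved. Distributing them over $v$ with density $\varphi''(v)$, for a compactly supported $\varphi$, also preserves the total mass of each label.

Given balanced pairs $(f_j,g_j)$ and functions $\varphi_j\in C_c^\infty(0,1)$, finitely many of each, the resulting decrease in $\ell_t$-risk at $z$ is
$$D(t,z):=\sum_j\Big[(1-t)f_j(z)\big(\varphi_j(t)-t\varphi_j'(t)\big)+t\,g_j(z)\big(\varphi_j(t)+(1-t)\varphi_j'(t)\big)\Big]. \tag{2}$$
For fixed $z$, a predictor is a function of $C$ and cannot outperform $S$. So the score must be blurred at thresholds where $\max_zD>0$, and it can be sharpened where $\max_zD<0$. The next theorem shows that a net gain can be realized exactly by a deterministic predictor.

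**Theorem 3.2.** *IRM fails if some function $D$ of the form (2) satisfies*
$$\int\max_zD(t,z)\,\omega(dt)<0. \tag{3}$$

The proof is in Appendix A.1.

### 3.2 A Dual Description

Condition (3) has a dual form, proved in Appendix A.2.

**Lemma 3.3.** *Fix finitely many balanced pairs $(f_j,g_j)$ that are constant on the cells of a finite partition of $\mathcal Z$. If no choice of the $\varphi_j$ satisfies (3), then there is a measurable family $(Q_t)_{t\in(0,1)}$ of distributions on the cells such that, for all $j$ and all $v\in(0,1)$,*
$$H_j(v):=v\int_{[v,1)}(1-t)\,Q_tf_j\,\omega(dt)+(1-v)\int_{(0,v)}t\,Q_tg_j\,\omega(dt)=0. \tag{4}$$

One pair already gives a useful test.

**Corollary 3.4.** *Suppose that $\int\sqrt{t(1-t)}\,\omega(dt)<\infty$, as holds for the standard losses. Let $u$ be a finite-valued function such that $(Q_1^e+Q_0^e)u$ does not depend on $e\in\mathcal E$, and $\bar Q_1u\ne\bar Q_0u$. Then (3) holds for some $D$ built from the single pair $(u-\bar Q_1u,\ \bar Q_0u-u)$, and IRM fails.*

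*Proof.* Shift $u$ so that $(Q_1^e+Q_0^e)u=0$, and let $\theta:=\bar Q_1u\neq0$. The pair is then $(u-\theta,-u-\theta)$, and it is balanced. For any family $(Q_t)$, Fubini's theorem gives
$$\int_0^1\frac{H(v)\,dv}{(v(1-v))^{3/2}}=2\int\sqrt{t(1-t)}\;Q_t(f+g)\,\omega(dt)=-4\theta\int\sqrt{t(1-t)}\,\omega(dt)\ne0.$$
So (4) is impossible, and Lemma 3.3 and Theorem 3.2 apply. ∎

## 4 Characterizing Success

We now take $\mathcal E$ to be finite and show that the perturbations of Section 3 account for every failure.

### 4.1 The Criterion

Define the finite-dimensional spaces
$$L:=\operatorname{span}\{(Q_1^e,Q_0^e):e\in\mathcal E\},\qquad M_y:=\operatorname{span}\{Q_y^e:e\in\mathcal E\},$$
and let $K$ be the set of probability measures in $M_0\cap M_1$.

By (1), IRM succeeds if the pooled risk of every invariant predictor equals its risk in some null environment. It is enough to use a different null environment $(Q_t,Q_t)$ at each threshold, provided that the discrepancies cancel when integrated over $t$. The following definition expresses this cancellation.

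**Definition 4.1 (Null path).** A *null path* is a measurable map $t\mapsto Q_t\in K$ such that $(\Gamma_1(v),\Gamma_0(v))\in L$ for all $v\in(0,1)$, where
$$\Gamma_1(v):=v\int_{[v,1)}(1-t)(Q_t-\bar Q_1)\,\omega(dt),\qquad\Gamma_0(v):=(1-v)\int_{(0,v)}t\,(\bar Q_0-Q_t)\,\omega(dt). \tag{5}$$

**Theorem 4.2.** *IRM succeeds if and only if a null path exists. If, in addition, $\mathcal Z$ is finite, every $Q_t$ has full support, and $\omega$ has a positive density, then $S$ is the only minimizer, up to null sets.*

The proof is in Appendix B. The criterion involves only the laws of the spurious feature and the loss. In particular, strengthening the causal feature cannot turn failure into success, as long as $S$ keeps a positive density.

### 4.2 The Role of the Loss

For 0–1 loss, only $Q:=Q_{1/2}$ matters. The pair in (5) equals $v(Q-\bar Q_1,0)$ for $v\le\frac12$ and $(1-v)(0,\bar Q_0-Q)$ for $v>\frac12$. If both belong to $L$, then the constant path $Q_t\equiv Q$ is a null path for every loss. Since $(\bar Q_1,\bar Q_0)\in L$, we obtain the following.

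**Corollary 4.3.** *The following are equivalent:*

1. *IRM succeeds for 0–1 loss.*
2. *IRM succeeds for every loss.*
3. *Some probability measure $Q$ satisfies $(Q,\bar Q_0)\in L$ and $(\bar Q_1,Q)\in L$.*

Smooth losses can succeed under weaker conditions. Let $Z$ be binary, and take two environments with $(Q_1^e(1),Q_0^e(1))$ equal to $(0.6,0.1)$ and $(0.9,0.4)$. The feature is strongly predictive in both, so ERM uses it. By Corollary 4.3, IRM also fails for 0–1 loss. For logarithmic loss, however, the path $Q_t=(1-t)\bar Q_1+t\bar Q_0$ gives
$$\Gamma_1(v)=\Gamma_0(v)=v(1-v)(\bar Q_0-\bar Q_1).$$
This pair is a multiple of the difference of the two environments. Hence $S$ is the unique solution of IRM.

### 4.3 Where Invariance Extends

Kamath et al. (2021) ask when invariance in the training environments implies invariance in others. In the present model, the answer is the affine hull of the training set (see Appendix B.3).

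**Proposition 4.4.** *All invariant predictors are calibrated in an environment $e^*$ if and only if $e^*\in L$.*

Thus, in the example above, some feasible predictors are miscalibrated in unseen environments. IRM discards them because they have higher training loss.

## 5 The Number of Environments

Let $|\mathcal Z|=k\ge2$, and give the $m$ environments equal weights. A *configuration* is a point in the corresponding product of $2m$ simplices, equipped with Lebesgue measure. Almost every configuration has $\bar Q_1\ne\bar Q_0$, so ERM uses $Z$ however large $m$ is.

For IRM, each new environment generically adds one dimension to $L$, until $\dim L=2k-1$. At that point every path is a null path. Some null paths appear earlier, at a dimension that depends on the loss. Define
$$m_\ell:=\begin{cases}k&\text{for logarithmic and squared loss,}\\ \lceil(3k-1)/2\rceil&\text{for 0–1 loss.}\end{cases}$$

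**Theorem 5.1.** *For each standard loss:*

1. *If $m<m_\ell$, IRM fails for almost every configuration.*
2. *If $m_\ell\le m\le2k-2$, IRM succeeds on a nonempty open set of configurations and fails on another.*
3. *If $m\ge2k-1$, IRM succeeds for almost every configuration.*

The proof is in Appendix C. The null paths constructed there have full support, so in those cases $S$ is the unique minimizer for logarithmic and squared loss.

Consequently, a nonlinear general-position condition that guarantees success and holds almost everywhere exists if and only if $m\ge2k-1$. The condition $\dim L=2k-1$ serves. For $d$ spurious bits with arbitrary joint laws, the threshold is $2^{d+1}-1$ environments.

## 6 Invariance Across All Gaussian Environments

We turn to the model of Rosenfeld et al. (2021):
$$C\mid Y\sim\mathcal N\big((2Y-1)\mu_c,\ I\big),\qquad Z\mid Y\sim\mathcal N\big((2Y-1)\mu_e,\ \sigma_e^2I\big),\qquad\mu_c\ne0.$$
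We let $\mathcal E$ contain *every* choice of $\mu_e$ and $\sigma_e>0$, so that no Gaussian test environment is unseen.

Each $Q_0^e$ is the reflection of $Q_1^e$, so $(Q_1^e+Q_0^e)u=0$ for every bounded odd function $u$. If $\bar Q_1(B)\ne\bar Q_0(B)$ for some set $B$, then Corollary 3.4 applies with $u=\mathbf 1_B-\mathbf 1_{-B}$. This proves the first part of the next theorem. The second part shows that the failure need not be a small perturbation.

**Theorem 6.1.** *Fix a standard loss, and impose invariance across all Gaussian environments.*

1. *IRM fails whenever $\bar Q_1\ne\bar Q_0$.*
2. *Suppose that $P(Y=1)=\frac12$ and $\dim C\ge2$. Let $b:=\|\mu_c\|$, and let $\eta$ be the 0–1 risk of $S$. Suppose that some classifier $\operatorname{sign}\langle\theta,Z\rangle$ has pooled error at most $e^{-b^2}$. Then, as $b\to\infty$, the optimal value of IRM is $\eta^{2+o(1)}$. Every invariant predictor with pooled risk $\eta^{2+o(1)}$ has error at least $\eta^{6-4\sqrt2+o(1)}$ in the reversed environment, and one such predictor attains this exponent.*

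Part 2 is proved in Appendix D. Since $6-4\sqrt2\approx0.343$, the reversed error exceeds the causal error by an unbounded factor, although the predictor is calibrated there. The constraint does have an effect: the risk of ERM can be arbitrarily small, whereas no invariant predictor has pooled error below $\eta^2/2$.

## 7 Conclusion

Nonlinear IRM recovers the causal predictor exactly when the training environments admit a null path. This criterion gives exact environment counts and shows that the choice of loss can decide the outcome.

The results concern population risks, unrestricted representations, and features that are independent given a binary label. The sufficiency of a null path needs no assumption on the law of $S$. Its necessity does: with a binary causal feature, two environments suffice in the two-bit model (Kamath et al., 2021), whereas Corollary 3.4 shows that the same spurious bit defeats IRM once $S$ has a continuous positive density. A characterization for discrete causal scores remains open.

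## References

Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.

Benger, E. and Ligett, K. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. *ICML*, 2026. arXiv:2602.07285.

Blackwell, D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

Creager, E., Jacobsen, J.-H., and Zemel, R. Environment inference for invariant learning. *ICML*, 2021.

Dvoretzky, A., Wald, A., and Wolfowitz, J. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1:59–74, 1951.

Kamath, P., Tangella, A., Sutherland, D. J., and Srebro, N. Does invariant risk minimization capture invariance? *AISTATS*, 2021.

Lu, C., Wu, Y., Hernández-Lobato, J. M., and Schölkopf, B. Nonlinear invariant risk minimization: A causal approach. arXiv:2102.12353, 2021.

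Patel, R. What environment invariance identifies: Minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609, 2026.

Peters, J., Bühlmann, P., and Meinshausen, N. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78:947–1012, 2016.

Rosenfeld, E., Ravikumar, P., and Risteski, A. The risks of invariant risk minimization. *ICLR*, 2021.

Schervish, M. J. A general method for comparing probability assessors. *Annals of Statistics*, 17:1856–1879, 1989.

Wald, Y., Feder, A., Greenfeld, D., and Shalit, U. On calibration and out-of-domain generalization. *NeurIPS*, 2021.

## A Proofs for Section 3

Let $G(t,v):=\min\{(1-t)v,\ t(1-v)\}$, and note that $G(t,v)\le t(1-t)$.

### A.1 Proof of Theorem 3.2

We use the following classical fact. Let $J$ be an interval, and let $(\alpha_i,\beta_i)_{i\le n}$ be nonnegative numbers with $\sum_i\alpha_i=\mathbb E[S;S\in J]$ and $\sum_i\beta_i=\mathbb E[1-S;S\in J]$. Suppose that
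$$\sum_i\min\{(1-t)\alpha_i,\ t\beta_i\}\ \ge\ r(t):=\mathbb E[G(t,S);S\in J]\quad\text{for all }t\in(0,1). \tag{6}$$
Then $J$ has a measurable partition $(J_i)$ with $\mathbb E[S;S\in J_i]=\alpha_i$ and $\mathbb E[1-S;S\in J_i]=\beta_i$. The comparison theorem for dichotomies (Blackwell, 1953) gives a randomized assignment with these masses. Since $S$ is atomless, it can be made deterministic (Dvoretzky et al., 1951).

**Discretization.** Choose compact intervals $I\subset\operatorname{int}J$ and $J\subset(0,1)$ such that every $\varphi_j$ is supported in $\operatorname{int}I$. Let $\chi\ge0$ be Lipschitz, equal to $1$ on $I$, and supported in $\operatorname{int}J$. For $\delta>0$, define the Lipschitz function
$$\psi(t):=\max_zD(t,z)+\delta\chi(t).$$
By (3), we can fix $\delta$ so that $\int\psi\,d\omega<0$.

Divide $J$ into cells of equal length $h$, with $h\to0$. Let $a_i$ be the probability that $S$ lies in cell $i$, and let $v_i$ be its conditional mean there. By the assumption on the density, $a_i=\Theta(h)$ and $v_{i+1}-v_i=\Theta(h)$.

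For $\phi\in\{\psi,\varphi_j\}$, let $\hat\phi$ be the piecewise linear interpolant at the nodes $v_i$, extended by zero. Let $b_i(\phi)$ be the jump of its slope at $v_i$. Then $b_i(\psi)=O(1)$ and $b_i(\varphi_j)=O(h)$. We have $\hat\phi(t)=\sum_{v_i\le t}b_i(\phi)(t-v_i)$, and this vanishes near $t=1$. Therefore, with right derivatives,
$$\sum_{v_i\le t}v_ib_i(\phi)=t\hat\phi'(t)-\hat\phi(t),\qquad\sum_{v_i>t}(1-v_i)b_i(\phi)=-\hat\phi(t)-(1-t)\hat\phi'(t). \tag{7}$$

**Target masses.** Put $\varepsilon:=h^{3/2}$ and $a_i':=a_i-\varepsilon b_i(\psi)=\Theta(h)$. Define
$$\alpha_i(z):=v_i\Big(a_i'+\varepsilon\sum_jf_j(z)b_i(\varphi_j)\Big),\qquad\beta_i(z):=(1-v_i)\Big(a_i'+\varepsilon\sum_jg_j(z)b_i(\varphi_j)\Big).$$
These are positive for small $h$, and by (7) they have the required totals. Equation (7) also gives
$$(1-t)\sum_{v_i\le t}\alpha_i(z)+t\sum_{v_i>t}\beta_i(z)=\hat r(t)+\varepsilon\big(\hat\psi(t)-\hat D(t,z)\big). \tag{8}$$
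Here $\hat r(t):=\sum_ia_iG(t,v_i)$, and $\hat D$ is (2) with $\hat\varphi_j$ in place of $\varphi_j$. Uniformly in $t$ and $z$, we have $\hat\psi=\psi+O(h)$ and $\hat D=D+O(h)$.

The function $G(t,\cdot)$ is concave, $1$-Lipschitz, and affine on every cell not containing $t$. Hence $0\le\hat r-r=O(h^2)$, and $\hat r=r$ outside $J$.

**Feasibility.** We verify (6) for each $z$. Observe that
$$(1-t)\alpha_i(z)-t\beta_i(z)=(v_i-t)a_i'+O(\varepsilon h),$$
where the error term vanishes unless some $b_i(\varphi_j)\ne0$. So the left side of (8) selects the smaller of $(1-t)\alpha_i$ and $t\beta_i$, except possibly when $|v_i-t|=O(\varepsilon)$ and some $b_i(\varphi_j)\ne0$. For small $h$, there is at most one such index. It can occur only for $t\in I$, and it contributes an excess of $O(\varepsilon h)$.

For $t\in I$, the left side of (6) is therefore at least $r(t)+\varepsilon(\delta-O(h))\ge r(t)$. For $t\notin I$ and small $h$, we have $\hat D=0$ and $\hat\psi\ge0$, and there is no exceptional index. Thus (6) holds for all $t$.

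We obtain a partition $(J_i(z))$ of $J$ for each of the finitely many values of $(f_j(z),g_j(z))_j$. Define $F:=v_i$ when $S\in J_i(Z)$, and $F:=S$ when $S\notin J$.

**Invariance and risk.** Scores outside $J$ are calibrated in every environment. At $v_i$, in any environment $(Q_1,Q_0)$,
$$\frac{P(F=v_i,Y=1)}{v_i}-\frac{P(F=v_i,Y=0)}{1-v_i}=\varepsilon\sum_jb_i(\varphi_j)\,(Q_1f_j-Q_0g_j). \tag{9}$$
This vanishes on $\mathcal E$, so $F$ is invariant. Since $\bar Q_1f_j=\bar Q_0g_j=0$, the term $\hat D$ drops out of the pooled risk, and
$$\bar R(F)-R^*=\int(\hat r-r+\varepsilon\hat\psi)\,d\omega=h^{3/2}\int\psi\,d\omega+O(h^2).$$
This is negative for small $h$. ∎

### A.2 Proof of Lemma 3.3

The measurable families $(Q_t)$ form a closed, bounded, convex subset of a vector-valued $L^2(\tilde\omega)$ space, so this set is weakly compact. For each choice $\varphi=(\varphi_j)$, the functional
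$$\Lambda_\varphi(Q):=\int Q_tD(t,\cdot)\,\omega(dt)$$
is continuous and linear in $Q$. It is also linear in $\varphi$, and its maximum over $Q$ is the integral in (3).

Suppose that finitely many of these functionals had no common zero. Their joint range is compact and convex, so strict separation from the origin would give a linear combination with negative maximum. This would satisfy (3), contrary to the hypothesis. By compactness, some $Q$ therefore has $\Lambda_\varphi(Q)=0$ for all $\varphi$.

By Fubini's theorem and integration by parts, $\Lambda_\varphi(Q)=-\sum_j\int H_j\varphi_j''\,dv$. Thus each $H_j$ agrees almost everywhere with an affine function. Since $H_j$ is left-continuous, it is affine on $(0,1)$. Finally, $|H_j(v)|=O\big(\int G(t,v)\,\omega(dt)\big)$, which tends to zero at both endpoints by dominated convergence. Hence $H_j\equiv0$. ∎

## B Proofs for Section 4

### B.1 Theorem 4.2: Sufficiency and Uniqueness

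Let $(Q_t)$ be a null path and let $F$ be invariant. Let $\nu$ be the pooled law of $F$, and let $r_e\le1/w_e$ be the density with respect to $\nu$ of its law in $e$. For a signed measure $\mu$ on $\mathcal Z$, define
$$\alpha_\mu(U):=\int\mathbb E[S;F(C,z)\in U]\,\mu(dz),\qquad\beta_\mu(U):=\int\mathbb E[1-S;F(C,z)\in U]\,\mu(dz).$$
Invariance means that $\alpha_{Q_1^e}(dv)=v\,r_e(v)\,\nu(dv)$ and $\beta_{Q_0^e}(dv)=(1-v)\,r_e(v)\,\nu(dv)$.

It follows that every linear relation among the $Q_1^e$, or among the $Q_0^e$, also holds among the $r_e(v)$ for $\nu$-almost every $v\in(0,1)$. Both spaces of relations are finite-dimensional. So, outside a single null set, the formulas
$$A_v(Q_1^e):=r_e(v),\qquad B_v(Q_0^e):=r_e(v)$$
define uniformly bounded linear functionals on $M_1$ and $M_0$. They satisfy $\alpha_\mu(dv)=vA_v(\mu)\,\nu(dv)$ and $\beta_\mu(dv)=(1-v)B_v(\mu)\,\nu(dv)$ on $(0,1)$. Moreover, $A_v(\mu_1)=B_v(\mu_0)$ whenever $(\mu_1,\mu_0)\in L$.

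The $\ell_t$-risk in $(Q_1,Q_0)$ is $(1-t)\alpha_{Q_1}([0,t])+t\beta_{Q_0}((t,1])$. For $\mu\in M_1$, the measure $\alpha_\mu$ has no atom at $0$, and for $\mu\in M_0$, the measure $\beta_\mu$ has no atom at $1$. Since $Q_t\in M_0\cap M_1$,
$$R_t^{(Q_t,Q_t)}(F)-\bar R_t(F)=\int_{(0,t]}(1-t)\,v\,A_v(Q_t-\bar Q_1)\,\nu(dv)-\int_{(t,1)}t\,(1-v)\,B_v(\bar Q_0-Q_t)\,\nu(dv).$$
The integrands are $O(t(1-t))$, so we may integrate over $\omega$ and exchange the order:
$$\int R_t^{(Q_t,Q_t)}(F)\,\omega(dt)-\bar R(F)=\int_{(0,1)}\big[A_v(\Gamma_1(v))-B_v(\Gamma_0(v))\big]\,\nu(dv)=0.$$
By (1), $\bar R(F)\ge R^*$.

If $\bar R(F)=R^*$, then (1) is tight at $Q_t$ for $\omega$-almost every $t$. Under the additional assumptions, the events $\{F(C,z)>t\}$ and $\{S>t\}$ then agree almost surely, for every $z$ and almost every $t$. Hence $F(C,z)=S$ almost surely. ∎

### B.2 Theorem 4.2: Necessity

Suppose that IRM succeeds. The functionals $\mu\mapsto\mu(B)$ separate the points of the finite-dimensional space $M_0+M_1$. So there is a finite partition $\mathcal P$ of $\mathcal Z$ such that restriction to $\mathcal P$ is injective on this space.

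Take a basis of the balanced pairs that are constant on the cells of $\mathcal P$. By Theorem 3.2 and Lemma 3.3, some family $(Q_t)$ of distributions on the cells satisfies (4) for all these pairs. Define $\Gamma_1,\Gamma_0$ on $\mathcal P$ by (5). Then (4) reads
$$\Gamma_1(v)f-\Gamma_0(v)g=0.$$
This identity also holds for $(f,g)=(1,1)$, because each $\Gamma_y(v)$ has total mass zero. Together, these pairs span the annihilator of $L|_{\mathcal P}$ under the pairing $\mu_1f-\mu_0g$. Hence $(\Gamma_1(v),\Gamma_0(v))\in L|_{\mathcal P}$ for all $v$.

If a function $u$ on the cells annihilates $M_1|_{\mathcal P}$, then $\int_{[v,1)}(1-t)\,Q_tu\,\omega(dt)=0$ for all $v$. Thus $Q_t\in M_1|_{\mathcal P}$ for $\omega$-almost every $t$, and likewise $Q_t\in M_0|_{\mathcal P}$. By injectivity, $Q_t$ lifts uniquely to the compact convex set
$$K_{\mathcal P}:=\{\mu\in M_0\cap M_1:\ \mu(\mathcal Z)=1,\ \mu(B)\ge0\text{ for all }B\in\mathcal P\},$$
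and the lifted pairs (5) belong to $L$.

Let $\mathcal Q_{\mathcal P}$ be the set of $K_{\mathcal P}$-valued maps whose pairs (5) belong to $L$ for all $v$. We have shown that it is nonempty. It is closed, bounded and convex in $L^2(\tilde\omega;M_0\cap M_1)$, hence weakly compact. The same holds for every finite refinement of $\mathcal P$.

By the Lindelöf property, countably many of the constraints $\mu(B)\ge0$ suffice to define $K$. So there are successive refinements $\mathcal P_n$ with $\bigcap_nK_{\mathcal P_n}=K$. The nested sets $\mathcal Q_{\mathcal P_n}$ have a common element. After a change on an $\omega$-null set, this element is a null path. ∎

### B.3 Proof of Proposition 4.4

Calibration in $(Q_1,Q_0)$ is the condition $(1-v)\,\alpha_{Q_1}(dv)=v\,\beta_{Q_0}(dv)$. It is linear in the environment, so it extends to all environments in $L$.

If $e^*\notin L$, then its restriction to a suitable finite partition lies outside the restriction of $L$. Hence some finite-valued pair $(f,g)$ has $Q_1^ef=Q_0^eg$ on $\mathcal E$, but not at $e^*$. Subtracting a common constant makes the pair balanced. Apply the construction of Appendix A.1 with any nonzero $\varphi$ and any $\delta>0$; condition (3) was used there only to compare risks. For small $h$, the resulting predictor is invariant, and by (9) it is not calibrated in $e^*$. ∎

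## C Proof of Theorem 5.1

Let $W\subset\mathbb R^k$ be the space of zero-sum vectors, of dimension $n:=k-1$. We parametrize a configuration linearly by its pooled environment and the $m-1$ differences $e_i-e_m$. These differences span $V:=L\cap(W\times W)$. Any sufficiently small differences are compatible with a given interior pooled environment. Write
$$\Delta:=\bar Q_1-\bar Q_0,\qquad V_1:=\{x:(x,0)\in V\},\qquad V_0:=\{x:(0,x)\in V\}.$$

### C.1 Failure Below $m_\ell$

For logarithmic and squared loss, fix the differences. The space $U:=\{d_1+d_0:(d_1,d_0)\in V\}$ has dimension at most $m-1<n$, so $\Delta\notin U$ for almost every pooled environment. Choose $u$ orthogonal to $U$ with $\Delta u\ne0$, and apply Corollary 3.4.

For 0–1 loss, Corollary 4.3 shows that success requires $\Delta\in V_1+V_0$. For almost all differences, both coordinate projections of $V$ have rank $\min\{m-1,n\}$. Since $m-1<3n/2$, we get $\dim V_y\le\max\{0,m-1-n\}<n/2$. Thus $V_1+V_0\ne W$, and IRM fails for almost every pooled environment.

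In both cases, Fubini's theorem completes the argument.

### C.2 An Open Set of Failures for $m\le2k-2$

Fix a nonconstant function $u$. The hyperplane $\{(d_1,d_0)\in W\times W:(d_1+d_0)u=0\}$ has dimension $2k-3\ge m-1$. Choose an interior pooled environment with $\Delta u\ne0$, and take as differences the first $m-1$ vectors of a sufficiently small basis of this hyperplane. By Corollary 3.4, condition (3) holds for the centered version of $(u,-u)$ and some $\varphi$.

Now perturb the configuration slightly. The new differences, together with the unused basis vectors, span a nearby hyperplane $\{d_1f=d_0g\}$, where $(f,g)$ is close to $(u,-u)$. The pair $(f-\bar Q_1f,\ g-\bar Q_0g)$ is balanced for the new configuration. For fixed $\varphi$, the integral in (3) is continuous in the pair, so it remains negative. Theorem 3.2 gives failure.

### C.3 An Open Set of Successes for $m\ge m_\ell$

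**Logarithmic and squared loss.** Since $m-1\ge n$, there is a nonempty open set of configurations in which $\bar Q_1$ is close to uniform, $\Delta$ is small, and $V$ contains the graph $\{(x,Tx):x\in W\}$ of a linear map $T$ close to $\frac34I$.

Use the variable $s=\log\frac t{1-t}$, with dots denoting derivatives in $s$. Then $\omega=\kappa\,ds$, where $\kappa=1$ or $\kappa=2t(1-t)$. In both cases, $\kappa(s')\le e^{s'-s}\kappa(s)$ for $s'\ge s$. Consider the following equation in $W$:
$$(I-T)\dot x=\big(tI+(1-t)T\big)x+\kappa\Delta. \tag{10}$$
The matrix $(I-T)^{-1}(tI+(1-t)T)$ equals $(3+t)I$ at $T=\frac34I$. For nearby $T$, its symmetric part is at least $2I$. The homogeneous propagator $\Pi(s,s')$, from $s'$ back to $s\le s'$, therefore has norm at most $e^{-2(s'-s)}$. It follows that
$$x(s):=-\int_s^\infty\Pi(s,s')\,(I-T)^{-1}\kappa(s')\,\Delta\,ds'$$
solves (10) and satisfies $\|x\|+\|\dot x\|\le c\,\kappa\|\Delta\|$ for an absolute constant $c$.

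Define $Q_t:=\bar Q_1+(tx-\dot x)/\kappa$. For small $\Delta$, this is a probability vector of full support. It belongs to $K$, since here $M_0=M_1=\mathbb R^k$. By this definition and (10),
$$\frac d{ds}\big[(1-t)x\big]=-(1-t)\,\kappa\,(Q_t-\bar Q_1),\qquad\frac d{ds}\big[t\,Tx\big]=t\,\kappa\,(\bar Q_0-Q_t).$$
Since $x$ is bounded, integration gives $(\Gamma_1(v),\Gamma_0(v))=v(1-v)(x,Tx)\in V$, with $x$ evaluated at $t=v$. Thus $(Q_t)$ is a null path.

**0–1 loss.** Let $r:=\lceil n/2\rceil$, so that $m-1\ge n+r$. Let $x_1,\dots,x_n$ be a basis of $W$, and let $V^\circ$ be spanned by the $n+r$ vectors
$$(x_i,0)\quad(i\le r),\qquad(0,x_i)\quad(i>n-r),\qquad(x_{r+i},x_i)\quad(i\le n-r).$$
Both coordinate projections of $V^\circ$ are onto $W$, and $V_1^\circ+V_0^\circ=W$. Hence the map
$$(d,d')\mapsto(d_0,\ d_1',\ d_1+d_0')$$
sends $V^\circ\times V^\circ$ onto $W^3$. It remains onto, with a uniformly bounded right inverse, when the spanning vectors are perturbed slightly.

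Take the first $n+r$ differences close to fixed small multiples of these vectors, with $\bar Q_1$ close to uniform and $\Delta$ small. Choose a preimage $(d,d')$ of $(0,0,-\Delta)$ of norm $O(\|\Delta\|)$. Then $Q:=\bar Q_1+d_1$ is a probability vector, and both $(Q-\bar Q_1,0)=d$ and $(0,\bar Q_0-Q)=d'$ belong to $V$. Corollary 4.3 gives success.

### C.4 Success for $m\ge2k-1$

For almost every configuration, $V=W\times W$. Then $K$ is the whole simplex, and the constant uniform path is a null path. ∎

## D Proof of Theorem 6.1, Part 2

Let $\mathsf T(x):=P(\mathcal N(0,1)>x)$, so that $\eta=\mathsf T(b)=e^{-(1+o(1))b^2/2}$.

A calibrated predictor has error $\xi=\mathbb E\min\{F,1-F\}$. Its squared risk lies in $[\xi/2,\xi]$. Its logarithmic risk is at least $\xi$ and, by Jensen's inequality, at most the binary entropy of $\xi$. It therefore suffices to prove the claims for 0–1 loss.

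### D.1 Lower Bound on the Pooled Error

Let $F$ be invariant. Let $\lambda_y$ and $\lambda_y'$ be its laws given $Y=y$ in the pooled and reversed environments, respectively. Both environments are mixtures of Gaussian environments, so
$$(1-v)\,\lambda_1(dv)=v\,\lambda_0(dv),\qquad(1-v)\,\lambda_1'(dv)=v\,\lambda_0'(dv).$$
Let $U:=\{v:1-v<\eta v\}$. The second identity gives $\lambda_0'(U)\le\eta$.

In the null environment $(\bar Q_1,\bar Q_1)$, the conditional laws of $F$ are $\lambda_1$ and $\lambda_0'$. Applying (1) to the classifier $\mathbf 1\{F\in U\}$ gives $\lambda_1(U^c)+\lambda_0'(U)\ge2\eta$, so $\lambda_1(U^c)\ge\eta$. On $U^c$ we have $\lambda_0\ge\eta\lambda_1$. The pooled error is therefore at least
$$\tfrac12\int\min\{d\lambda_0,d\lambda_1\}\ge\eta^2/2.$$

### D.2 A Matching Invariant Predictor

Let $X:=\langle\mu_c,C\rangle/b$. Given $Y=y$, it has the density $p_y$ of $\mathcal N((2y-1)b,1)$. Define
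$$q:=\sqrt{p_0p_1},\qquad\kappa_y:=P(X\le\tau\mid Y=y),\qquad N:=\int_\tau^\infty q=e^{-b^2/2}\,\mathsf T(\tau).$$
At $\tau=-b$ we have $\kappa_0\kappa_1\le e^{-2b^2}/4<N^2$. As $\tau\to\infty$, we have $\kappa_0\kappa_1\to1$ and $N\to0$. So we can fix $\tau>-b$ such that
$$\kappa_0\kappa_1=N^2. \tag{11}$$
Since $\kappa_0\ge\frac12$, we get $\kappa_1\le2e^{-b^2}$. For large $b$ this forces $\tau<0$, and then $\kappa_1\ge N^2\ge e^{-b^2}/4$. Hence $\tau=(1-\sqrt2+o(1))b$.

From a coordinate of $C$ orthogonal to $\mu_c$, construct a variable $X'$ with density $q/N$ on $(\tau,\infty)$. It is independent of $(X,Y,Z)$. Let $\zeta:=\operatorname{sign}\langle\theta,Z\rangle$, and define the representation
$$\Phi:=\begin{cases}(\zeta,\ \zeta X)&\text{if }\zeta X>\tau,\\(-\zeta,\ X')&\text{otherwise.}\end{cases}$$

In any Gaussian environment, $P(\zeta=1\mid Y=1)=P(\zeta=-1\mid Y=0)=:a$. The densities of $\Phi$ at $(1,x)$, given $Y=1$ and $Y=0$ respectively, are
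$$a\,p_1(x)+(1-a)\frac{\kappa_0\,q(x)}N\qquad\text{and}\qquad a\,\frac{\kappa_1\,q(x)}N+(1-a)\,p_0(x).$$
By (11) and $q^2=p_0p_1$, their ratio is $Np_1(x)/(\kappa_1q(x))$ for every $a$. At $(-1,x)$, the two densities are exchanged. Thus $F:=P(Y=1\mid\Phi)$ is the same function in every environment, and it is invariant.

The error of $F$ is at most that of predicting by the first coordinate of $\Phi$, namely
$$a\kappa_1+(1-a)(1-\kappa_0). \tag{12}$$
In the pooled environment $1-a\le e^{-b^2}$, so the error is at most $3e^{-b^2}=\eta^{2+o(1)}$. Together with Appendix D.1, this determines the exponent of the optimal value.

### D.3 The Reversed Error

Let $F$ have pooled error $\eta^{2+o(1)}$. Then $\lambda_1([0,\frac12])\le\mathsf T\big((\sqrt2-o(1))b\big)$. In the null environment $(\bar Q_1,\bar Q_1)$, the classifier $\mathbf 1\{F>\frac12\}$ is a randomized test between two unit-covariance Gaussians at distance $2b$. The Neyman–Pearson lemma gives
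$$\lambda_0'\big((\tfrac12,1]\big)\ge\mathsf T\big((2-\sqrt2+o(1))b\big)=\eta^{6-4\sqrt2+o(1)}.$$
The reversed error is at least half of this quantity.

For the predictor of Appendix D.2, (12) bounds the reversed error by $\kappa_1+\mathsf T(\tau+b)=\eta^{6-4\sqrt2+o(1)}$. So the exponent is attained. ∎
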